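# On the identifiability of causal graphs from collinear score differences

Claude

*Autonomous unpublished manuscript*

## Abstract

One observational distribution rarely determines a causal graph. Montagna (2026) proved that two auxiliary environments are enough when the structural causal model is invertible and the environments rescale its Gaussian noise terms. We give a shorter and more elementary proof. The original argument compares Hessians of log-likelihoods and solves an eigenvector problem. Ours differentiates once and uses a single observation: the two score differences are collinear only where at most one source is away from its mean. The proof is self-contained, needs only continuously differentiable mechanisms, and imposes Gaussianity and faithfulness on the ground truth alone.

## 1 Introduction

Causal discovery asks which variables of a system act directly on which others. Without further assumptions, a single distribution cannot answer this question, because models with different graphs can generate it. One remedy is to observe the system in several environments that share their mechanisms and differ in their noise (Peters et al., 2016; Rothenhäusler et al., 2015).

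Montagna (2026, Theorem 1) showed that very few environments are needed. For Gaussian noise and arbitrary invertible mechanisms, a base environment and two sufficiently different auxiliary ones determine the graph, whatever its size. The proof treats the causal model as an independent component analysis (ICA) model. It expands the Hessians of the log-likelihoods, derives a similarity between two diagonal matrices, matches their eigenspaces, and removes a permutation with a lemma of Reizinger et al. (2023).

First derivatives already carry this information. The contribution of this paper is a proof based on the following fact.

> The two score differences are collinear only on the coordinate axes of the true sources. In any other model of the same data, independence makes them collinear on that model's axes. The two systems of axes must therefore agree.

In addition:

- The proof allows alternative models that are neither Gaussian nor faithful, and it extends to sources whose Hessians vanish at the mean.
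- The same first order identity shows that faithfulness can be dropped altogether (Appendix D). The main proof does not use this extension.

**Main related works.** The theorem is due to Montagna (2026). The closest later work is Montagna and Locatello (2026), who treat general noise by repeatedly finding a sink from ratios of score differences. They assume a different form of faithfulness and a different variability condition. For linear models, a collinearity argument appears in Rothenhäusler et al. (2015). Appendix B gives the origin of each idea we use.

## 2 Preliminaries

We first recall how a causal model is written as an ICA model, and then define environments and identifiability. The setting is that of Montagna (2026).

### 2.1 Structural causal models and ICA

A structural causal model (SCM) on a directed acyclic graph $\mathcal G$ consists of equations

$$X_i := F_i(\mathbf X_{\mathrm{PA}_i}, S_i), \qquad i=1,\dots,d,$$

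where $\mathrm{PA}_i$ is the set of parents of $i$ and the *sources* $S_1,\dots,S_d$ are independent. Solving the equations recursively gives an ICA model $\mathbf X=\mathbf f(\mathbf S)$.

Our mixing functions $\mathbf f$ will be diffeomorphisms defined on $\mathbb R^d$. We use acyclicity only through the existence of a *causal order* of $\mathbf f$: a numbering of the nodes in which each $f_i$ depends only on $s_1,\dots,s_i$. Equivalently, the Jacobian $J_{\mathbf f}$ is everywhere lower triangular in that numbering. An invertible triangular matrix has no zero on its diagonal, so in every numbering

$$J_{\mathbf f}(\mathbf s)_{kk}\neq 0 \qquad\text{for all } k \text{ and } \mathbf s. \tag{1}$$

**Notational remarks.** We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis and $\mathbf s_{<i}$ for $(s_1,\dots,s_{i-1})$. The support $\operatorname{supp}(A)$ of a matrix is the set of positions of its nonzero entries. The support of a matrix valued function is the union of the supports of its values. The *score* of a density is the gradient of its logarithm.

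The graph is encoded by the inverse Jacobian: for $i\neq j$, the edge $j\to i$ corresponds to $(i,j)\in\operatorname{supp}(J_{\mathbf f^{-1}})$ (Reizinger et al., 2023).

**Definition 1 (Faithfulness).** The model is *faithful at* $\mathbf x$ if $\operatorname{supp}(J_{\mathbf f^{-1}}(\mathbf x))=\operatorname{supp}(J_{\mathbf f^{-1}})$.

### 2.2 Environments and identifiability

There is a base environment $0$ and a finite set $\mathcal E$ of auxiliary environments. The map $\mathbf f$ is the same in all of them. In environment $e$ the sources have a positive continuous density $p^e(\mathbf s)=\prod_i p_i^e(s_i)$.

An *alternative model* is a second acyclic SCM that produces the same law of $\mathbf X$ in every environment. Its mixing function $\widehat{\mathbf f}$ is a $C^1$ diffeomorphism with the same domain and image as $\mathbf f$, and its sources have positive continuous densities $\widehat p^{\,e}(\mathbf y)=\prod_i\widehat p^{\,e}_i(y_i)$. Its causal order may differ from that of $\mathbf f$.

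**Definition 2 (Identifiability of the causal graph).** The graph is *identifiable* if $\operatorname{supp}(J_{\widehat{\mathbf f}^{-1}})=\operatorname{supp}(J_{\mathbf f^{-1}})$ for every alternative model.

## 3 Theory

The following assumptions concern the ground truth only.

**Assumption 1 (Invertibility).** $\mathbf f$ is a $C^1$ diffeomorphism from $\mathbb R^d$ onto an open set $\mathcal X\subseteq\mathbb R^d$.

**Assumption 2 (Rescaling environments).** Let $\boldsymbol\mu$ be the mean of the base sources $\mathbf S$. In environment $e\in\mathcal E$ the sources are distributed as $\boldsymbol\mu+L_e(\mathbf S-\boldsymbol\mu)$, where $L_e=\operatorname{diag}(\lambda_1^e,\dots,\lambda_d^e)$ is invertible.

**Assumption 3 (Faithfulness).** The model is faithful at $\mathbf x^*:=\mathbf f(\boldsymbol\mu)$.

**Assumption 4 (Gaussianity).** The base sources are Gaussian, with variances $\sigma_j^2>0$.

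**Discussion on the assumptions.** These are the assumptions of Montagna (2026), without the requirement of second derivatives. That paper writes the rescaled sources as $L_e\mathbf S$, with the understanding that rescaling leaves the mode in place. This convention is used in its Appendices D.2 and D.3 and stated in its Appendix F.4. Our Assumption 2 spells it out. Invertibility of $L_e$ is necessary for $p^e$ to exist.

Fix an alternative model. The *indeterminacy function* and its inverse are

$$\mathbf h:=\widehat{\mathbf f}^{-1}\circ\mathbf f,\qquad \mathbf u:=\mathbf h^{-1}=\mathbf f^{-1}\circ\widehat{\mathbf f}.$$

Translating the sources of either model affects neither the hypotheses nor the conclusions below. We therefore normalize

$$\boldsymbol\mu=\mathbf 0,\qquad \mathbf h(\mathbf 0)=\mathbf u(\mathbf 0)=\mathbf 0 .$$

### 3.1 Identifiability from first order derivatives of the log-likelihood

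Split $\mathcal E$ into two groups $\mathcal E_1,\mathcal E_2$, and for $l=1,2$ put

$$\Omega_l:=\operatorname{diag}(\omega_{l1},\dots,\omega_{ld}),\qquad \omega_{lj}:=\frac1{\sigma_j^2}\sum_{e\in\mathcal E_l}\Big(\frac{1}{(\lambda_j^e)^{2}}-1\Big).$$

These are the matrices $\Omega_l$ of Montagna (2026). The *score difference* of group $l$ is $\nabla\sum_{e\in\mathcal E_l}\log(p^0/p^e)$, and its value at $\mathbf s$ is $\Omega_l\mathbf s$. The chain rule expresses it in the coordinates of the alternative model (Appendix C.1).

**Lemma 1.** *Under Assumptions 1, 2 and 4, there are functions $v_{li}:\mathbb R\to\mathbb R$ with $v_{li}(0)=0$ such that, for all $\mathbf y\in\mathbb R^d$ and $l=1,2$,*

$$J_{\mathbf u}(\mathbf y)^T\,\Omega_l\,\mathbf u(\mathbf y)=\big(v_{l1}(y_1),\dots,v_{ld}(y_d)\big)^T. \tag{2}$$

At the origin, (2) reads $\mathbf 0=\mathbf 0$. Instead of differentiating again, we will evaluate it along a coordinate axis. This is informative as soon as the environments differ enough.

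**Assumption 5 (Sufficient variability).** $\omega_{lj}\neq0$ for all $l$ and $j$.

**Theorem 1 (Montagna, 2026).** *Let Assumptions 1–5 hold, and suppose that the ratios $b_j:=(\Omega_1^{-1}\Omega_2)_{jj}=\omega_{2j}/\omega_{1j}$ are pairwise distinct. Then $J_{\mathbf h}(\boldsymbol\mu)$ is diagonal and invertible for every alternative model, and the causal graph is identifiable.*

*Proof.* Let $M:=J_{\mathbf u}(\mathbf 0)=J_{\mathbf h}(\mathbf 0)^{-1}$.

*Step 1: axes go to axes.* At $\mathbf y=t\mathbf e_k$, the right side of (2) is a multiple of $\mathbf e_k$ for both values of $l$. Since $J_{\mathbf u}$ is invertible, the vectors $\Omega_1\mathbf u(t\mathbf e_k)$ and $\Omega_2\mathbf u(t\mathbf e_k)$ are collinear. Thus, for $i\neq j$,

$$(\omega_{1i}\omega_{2j}-\omega_{1j}\omega_{2i})\;u_i(t\mathbf e_k)\,u_j(t\mathbf e_k)=0 .$$

The first factor is nonzero because $b_i\ne b_j$. Dividing by $t^2$ and letting $t\to0$ gives $M_{ik}M_{jk}=0$. So each column of the invertible matrix $M$ has exactly one nonzero entry, and $M\mathbf e_k=c_k\mathbf e_{\pi(k)}$ for a permutation $\pi$.

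*Step 2: each axis goes to itself.* Number the nodes in a causal order of $\mathbf f$. By (1) applied to $\widehat{\mathbf f}=\mathbf f\circ\mathbf u$,

$$0\neq J_{\widehat{\mathbf f}}(\mathbf 0)_{kk}=c_k\,J_{\mathbf f}(\mathbf 0)_{k,\pi(k)} .$$

As $J_{\mathbf f}$ is lower triangular, $\pi(k)\le k$ for all $k$, and so $\pi$ is the identity. Hence $J_{\mathbf h}(\mathbf 0)=M^{-1}$ is diagonal and invertible.

*Step 3: the graph.* We have $J_{\widehat{\mathbf f}^{-1}}(\mathbf x^*)=M^{-1}J_{\mathbf f^{-1}}(\mathbf x^*)$, so Assumption 3 gives

$$\operatorname{supp}\big(J_{\widehat{\mathbf f}^{-1}}(\mathbf x^*)\big)=\operatorname{supp}(J_{\mathbf f^{-1}}). \tag{3}$$

If the alternative is also faithful at $\mathbf x^*$, we are done. In general, (3) shows that in a causal order of $\widehat{\mathbf f}$ the matrix $J_{\mathbf f^{-1}}$, and hence $J_{\mathbf f}$, is everywhere lower triangular. The models thus share a causal order, and Lemma 2 below completes the proof. $\square$

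The last case uses a standard fact, proved in Appendix C.2.

**Lemma 2.** *If $\mathbf f$ and $\widehat{\mathbf f}$ have a common causal order, then each $h_i$ depends on $s_i$ alone, and $\operatorname{supp}(J_{\widehat{\mathbf f}^{-1}})=\operatorname{supp}(J_{\mathbf f^{-1}})$.*

**Comparison with the known proofs.** Step 1 replaces four parts of the proof of Montagna (2026): the Hessian expansion, the invertibility of the alternative model's Hessian differences, the similarity relation, and the analysis of eigenspaces. Step 2 replaces the imported permutation lemma. The original proof ends at (3), and Lemma 2 serves only to cover unfaithful alternatives as well. Compared with Montagna and Locatello (2026), the argument needs no recursion over sinks and no d-separation.

**Theorem 1 beyond Gaussianity.** Let the base sources have densities proportional to $\exp(-|s_j/\sigma_j|^\beta/\beta)$ with $\beta>1$, and set $\omega_{lj}:=\sigma_j^{-\beta}\sum_{e\in\mathcal E_l}(|\lambda_j^e|^{-\beta}-1)$. The computation in Appendix C.1 then gives (2) with the vector $\mathbf u(\mathbf y)$ replaced by $\big(\operatorname{sign}(u_j(\mathbf y))\,|u_j(\mathbf y)|^{\beta-1}\big)_j$. The two vectors have the same zero entries, so Step 1 still yields $u_i(t\mathbf e_k)u_j(t\mathbf e_k)=0$, and the rest of the proof is unchanged. For $\beta>2$ the Hessian differences vanish at the mean, so they could not give this conclusion.

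## 4 Conclusion

We proved that two auxiliary environments identify the causal graph using only first derivatives. Collinearity of the score differences singles out the coordinate axes of the sources, acyclicity assigns each axis to its node, and faithfulness turns this local information into the graph.

## Appendix A. Limitations

Like the original proof, ours needs a point at which both score differences vanish. It therefore does not cover environments that move the mean of the sources. The results concern exact distributions without latent confounders, and give no finite sample guarantees.

## Appendix B. Related works

**Causal discovery from multiple environments.** The setting, the matrices $\Omega_l$, and the plan of identifying the Jacobian at the mean come from Montagna (2026). In the linear case, Rothenhäusler et al. (2015, proof of Theorem 1) show that a vector has a single nonzero entry because its images under different diagonal matrices are collinear. Our new step is to obtain such a collinearity for a nonlinear model, at first order, by restricting (2) to the axes of the alternative.

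Montagna and Locatello (2026) also work at first order. They observe that at a sink the ratio of two score differences depends only on the noise of that sink, and they detect sinks through independence relations. They also identify the sources up to coordinatewise maps. Their theorem assumes faithfulness in the sense of conditional independence, so it does not contain Theorem 1. For example, the model $X_1=S_1$, $X_2=X_1+S_2$, $X_3=X_2-X_1+S_3$ satisfies Assumption 3, although the adjacent variables $X_1$ and $X_3$ are independent. Appendix D uses their observation about sinks, together with the recursive removal of sinks found there and in Rolland et al. (2022).

**ICA and causal discovery.** Cancelling the Jacobian determinant between environments is standard in nonlinear ICA (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Lemma 1 is an instance of the transformation rule for score differences of Varıcı et al. (2023, Lemma 2). Step 2 is a short form of the permutation argument of Shimizu et al. (2006), which Reizinger et al. (2023) carried over to nonlinear models. Lemma 2 expresses the uniqueness of the triangular transport of Rosenblatt (1952) and Knothe (1957), applied to ICA by Xi and Bloem-Reddy (2023).

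## Appendix C. Proof of the theoretical results

### C.1 Proof of Lemma 1

The two models give the same law to $\mathbf X$, so $\widehat p^{\,e}(\mathbf y)=p^e(\mathbf u(\mathbf y))\,|\det J_{\mathbf u}(\mathbf y)|$ for every $e$. This holds at every $\mathbf y$, since both sides are continuous. The determinant cancels in ratios, and inserting the Gaussian densities gives

$$\sum_{i=1}^d\ \sum_{e\in\mathcal E_l}\log\frac{\widehat p^{\,0}_i(y_i)}{\widehat p^{\,e}_i(y_i)}
=\sum_{e\in\mathcal E_l}\log\frac{p^0(\mathbf u(\mathbf y))}{p^e(\mathbf u(\mathbf y))}
=\tfrac12\,\mathbf u(\mathbf y)^T\Omega_l\,\mathbf u(\mathbf y)+\text{const}.$$

The right side is $C^1$. Hence so is the $i$-th summand on the left, which is a function of $y_i$ alone. Call its derivative $v_{li}$. Taking gradients gives (2), and $\mathbf u(\mathbf 0)=\mathbf 0$ gives $v_{li}(0)=0$. $\square$

### C.2 Proof of Lemma 2

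In the common order, $J_{\mathbf h}$ and $J_{\mathbf u}$ are everywhere lower triangular. Let $\mathbf S\sim p^0$ and $\mathbf Y:=\mathbf h(\mathbf S)\sim\widehat p^{\,0}$. Then $\mathbf S_{<i}$ is a function of $\mathbf Y_{<i}$, so it is independent of $Y_i=h_i(\mathbf S_{<i},S_i)$ as well as of $S_i$. For almost every $\mathbf s_{<i}$, the map $h_i(\mathbf s_{<i},\cdot)$ therefore carries the law of $S_i$ to the law of $Y_i$.

The derivative $\partial_ih_i$ never vanishes on $\mathbb R^d$, and after replacing $Y_i$ by $-Y_i$ if necessary it is positive. The distribution functions $\Phi_i$ of $S_i$ and $\widehat\Phi_i$ of $Y_i$ then satisfy

$$\widehat\Phi_i\big(h_i(\mathbf s_{<i},s_i)\big)=\Phi_i(s_i),$$

and by continuity this holds for all $\mathbf s$. As $\widehat\Phi_i$ is strictly increasing, $h_i$ depends on $s_i$ alone. So $J_{\mathbf h}$ is everywhere diagonal and invertible, and the identity $J_{\widehat{\mathbf f}^{-1}}(\mathbf f(\mathbf s))=J_{\mathbf h}(\mathbf s)\,J_{\mathbf f^{-1}}(\mathbf f(\mathbf s))$ shows that the supports agree. $\square$

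## Appendix D. Beyond faithfulness

The proof of Theorem 1 uses (2) only on the coordinate axes. Using it everywhere removes the need for Assumption 3.

**Proposition 1.** *Theorem 1 holds without Assumption 3. Moreover, each $h_i$ depends on $s_i$ alone.*

*Proof.* By Lemma 2 it is enough to find a common causal order. We use induction on $d$, the case $d=1$ being trivial.

Call $k$ a *sink* of $\mathbf f$ if no $f_j$ with $j\neq k$ depends on $s_k$. Equivalently, $J_{\mathbf f}(\mathbf s)^{-1}\mathbf e_k$ is a multiple of $\mathbf e_k$ for every $\mathbf s$. Let $k$ be a sink of $\mathbf f$, for instance the last node of a causal order. We show that $k$ is also a sink of $\widehat{\mathbf f}$.

Put $C:=\Omega_2-b_k\Omega_1$ and $\phi_j:=v_{2j}-b_kv_{1j}$. The kernel of $C$ is $\mathbb R\mathbf e_k$, and Lemma 1 gives

$$J_{\mathbf u}(\mathbf y)^TC\,\mathbf u(\mathbf y)=\big(\phi_1(y_1),\dots,\phi_d(y_d)\big)^T,\qquad \phi_j(0)=0. \tag{4}$$

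First, $\phi_j(t)\ne0$ whenever $j\neq k$ and $t\neq0$. Otherwise (4) would give $\mathbf u(t\mathbf e_j)\in\mathbb R\mathbf e_k$, and therefore

$$\widehat f_j(t\mathbf e_j)=f_j(\mathbf u(t\mathbf e_j))=f_j(\mathbf 0)=\widehat f_j(\mathbf 0).$$

This is impossible, because $\widehat f_j$ is strictly monotone in $y_j$ by (1).

Next, number the nodes in a causal order of $\widehat{\mathbf f}$ and let $\mathbf w(\mathbf y):=J_{\widehat{\mathbf f}}(\mathbf y)^{-1}\mathbf e_k$. By forward substitution, $w_j$ depends only on $y_1,\dots,y_j$. The vector $J_{\mathbf u}(\mathbf y)\mathbf w(\mathbf y)=J_{\mathbf f}(\mathbf u(\mathbf y))^{-1}\mathbf e_k$ lies in the kernel of the symmetric matrix $C$. Multiplying (4) by $\mathbf w(\mathbf y)^T$ thus yields

$$\sum_{j=1}^d\phi_j(y_j)\,w_j(y_1,\dots,y_j)=0 .$$

Setting $y_{m+1}=\dots=y_d=0$ removes the terms with $j>m$ and leaves the others unchanged. So every partial sum vanishes identically, and hence so does every term. For $j\ne k$ we obtain $w_j=0$ where $y_j\neq0$, and then everywhere by continuity. Thus $k$ is a sink of $\widehat{\mathbf f}$.

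Finally, delete node $k$ and its source from both models. Each remaining mixing function is triangular in its own order with nonvanishing diagonal derivatives, so it is a diffeomorphism from $\mathbb R^{d-1}$ onto the projection of $\mathcal X$. The two reduced models have the same laws, and the remaining $\omega_{lj}$ are unchanged. By induction they have a common causal order. Placing $k$ last gives a common causal order of $\mathbf f$ and $\widehat{\mathbf f}$. $\square$
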